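\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Dens}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{Sample complexity of the translation parameter\\ in unbalanced entropic OT}
\author{Claude}
\date{Autonomous unpublished manuscript}

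\begin{document}
\maketitle

\begin{abstract}
The dual potentials of unbalanced entropic optimal transport (OT) consist of an anchored pair and a scalar translation. Andrade, Peyr\'e and Poon control this scalar at rate $n^{-1/2}$ under a strong convexity assumption. We determine how far that assumption can be weakened. The setting is fixed regularization, known masses, Lipschitz costs on compact spaces, and entropy functions that are finite on $(0,\infty)$. We give necessary and sufficient conditions on the entropies and the masses for the translation to be estimable uniformly at rate $n^{-1/2}$, and for it to be uniformly estimable at all. We then take the penalties $\rho|u-1|^q$, $1\le q<2$, and $s$-H\"older probability densities, bounded above and below, on a cube of dimension $d\ge2$. When the bounds defining the classes are large enough, the minimax rate for the worst Lipschitz cost is $n^{-(1+\bar s)/(2\bar s+d)}$, where $\bar s=\max\{s,d(q-1)/(2-q)\}$. For total variation ($q=1$) with $\rho$ in an explicit interval, this is already the rate for the quadratic cost. The curse of dimensionality can therefore survive entropic regularization in a single real number.
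\end{abstract}

\section{Introduction}

In balanced entropic OT the potentials $(f,g)$ and $(f+\lambda,g-\lambda)$ are equally good, and there is no reason to estimate $\lambda$. Once the marginal constraints become penalties, $\lambda$ is part of the solution. It sets the price of mass on each side, and it enters the gradient of the loss with respect to the input measures. Andrade, Peyr\'e and Poon \cite{APP} make this scalar central to their statistical analysis of the optimal plan. They assume that one of the two conjugate entropies is strongly convex on compact sets \cite[Assumption~3(ii)]{APP}, and deduce that sampling moves the optimal translation by $O(n^{-1/2})$ \cite[Section~4.1]{APP}.

This paper identifies the exact range of validity of that rate and shows what happens outside it. The slower rates that appear are lower bounds for all estimators. With the total variation (TV) penalty and the quadratic cost in dimension $d\ge3$, the translation can be as hard to estimate as an entire density in Wasserstein distance, even though the regularization parameter is fixed.

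\subsection{Previous works}

\paragraph{Balanced entropic OT.}
At fixed regularization, parametric rates are known for the cost \cite{Genevay,MNW}, and for the potentials modulo constants \cite{dBGLN,RS}. The bounds of Rigollet and Stromme \cite{RS} do not depend on the dimension. Leung, Okada and Wong \cite{LOW} recently found minimax rates, up to logarithms, for the cost and the coupling density. The nonparametric behavior in their lower bounds comes from a regularization parameter that tends to zero.

\paragraph{Unbalanced OT and the translation.}
We use the entropic formulation of \cite{CPSV,SFVTP}. The fixed-point form of its optimality conditions is due to these works, and \cite[Theorem~7]{SFVTP} gives the sample complexity of the cost for smooth conjugate entropies. S\'ejourn\'e, Vialard and Peyr\'e \cite{SVP} introduced the optimization over translations in order to accelerate Sinkhorn's algorithm. They showed that the optimal translation is unique for smooth strictly convex conjugates. The closest work to ours is \cite{APP}. Nonparametric rates for unbalanced OT \emph{without} entropy are studied in \cite{VV,PII}. We know of no earlier minimax lower bound for the translation.

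\paragraph{Statistical tools.}
Our lower bounds use Le Cam's two-point method \cite{Tsybakov}. The principle that a modulus of continuity governs the estimation of a scalar goes back to Donoho and Liu \cite{DL}; see \cite{CDLZ} for minimizers of flat convex functions. For $d\ge3$, the rate $n^{-(1+s)/(2s+d)}$ is the one found by Niles-Weed and Berthet \cite{NWB} for estimating a smooth density, bounded below, in Wasserstein distance.

\subsection{Contribution}

All results concern known masses, fixed regularization, Lipschitz costs on compact spaces, and entropy functions $\varphi_1,\varphi_2$ that are finite on $(0,\infty)$.

Section~\ref{sec:reduction} shows, without any curvature assumption, that the error on the translation is governed by one monotone scalar equation (Proposition~\ref{prop:reduction}). The anchored potentials always converge at rate $n^{-1/2}$ in empirical $L^1$ norm. The slow rates below thus come from the scalar alone.

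Section~\ref{sec:criterion} proves the criterion that replaces strong convexity. Let $Z_i$ be the set of points near which $\varphi_i$ is not $C^{1,1}$, and let $m_\alpha,m_\beta$ be the masses. By Theorem~\ref{thm:criterion}, the rate $n^{-1/2}$ is attainable uniformly on every bounded class of costs if and only if
\[
m_\alpha\conv Z_1\cap m_\beta\conv Z_2=\emptyset .
\]
The same condition on the points of nondifferentiability characterizes uniform consistency.

Section~\ref{sec:power} computes exact rates for probability measures and the penalties $\rho|u-1|^q$, $1\le q<2$, which lead from TV towards $\chi^2$. Put
\begin{equation}\label{eq:exponents}
s_q=\frac{d(q-1)}{2-q},\qquad \gamma(s)=\frac{1+s}{2s+d}.
\end{equation}
Theorems~\ref{thm:criterion}--\ref{thm:cube} give the following minimax rates for the worst Lipschitz cost. The bounds defining the classes are taken large enough. In the last two rows the densities live on a cube of dimension $d\ge2$ and are bounded above and below.
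\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
 & $q=1$ (TV) & $1<q<2$\\ \hline
arbitrary probability measures & no convergence & $n^{-(q-1)/q}$\\
densities without smoothness & $n^{-1/d}$ & $n^{-\gamma(s_q)}$\\
$s$-H\"older densities & $n^{-\gamma(s)}$ & $n^{-\gamma(\max\{s,s_q\})}$
\end{tabular}
\end{center}
The penalty is thus worth exactly $s_q$ derivatives of the density. For $d\ge3$, the empirical translation is rate optimal if and only if $s\le s_q$. For TV, the last two rows hold for the single cost $|x-y|^2$ when $\rho$ lies in an explicit interval, which tends to $(0,d/4)$ as the regularization decreases.

\section{Unbalanced entropic OT}

\begin{assumption}\label{ass:standing}
The spaces $\X,\Y$ are compact metric spaces, and $c:\X\times\Y\to\R$ satisfies $\max\{\|c\|_\infty,\Lip c\}\le L$. The functions $\varphi_1,\varphi_2:(0,\infty)\to[0,\infty)$ are convex and vanish at $1$. The measures $\alpha,\beta$ have finite masses $m_\alpha,m_\beta>0$.
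\end{assumption}

This assumption is in force throughout. Constants may depend on the $\varphi_i$, the masses, $L$ and the regularization $\eta>0$.

\paragraph{Primal and dual problems.}
The optimal plan minimizes $\langle c,\pi\rangle+\eta\,\mathrm{KL}(\pi|\alpha\otimes\beta)+D_{\varphi_1}(\pi_1|\alpha)+D_{\varphi_2}(\pi_2|\beta)$ over positive measures $\pi$. The dual problem is to minimize
\[
\mathcal K(f,g)=\langle\varphi_1^*(-f),\alpha\rangle+\langle\varphi_2^*(-g),\beta\rangle
+\eta\big\langle e^{(f\oplus g-c)/\eta},\alpha\otimes\beta\big\rangle .
\]
Dividing $c,\varphi_i,f,g$ by $\eta$ reduces everything to $\eta=1$, which we assume unless $\eta$ is displayed. We call $(f,g)$ a \emph{pair of potentials} if $f,g$ are continuous and, at every point,
\begin{equation}\label{eq:foc}
-f\in\partial\varphi_1(a),\quad -g\in\partial\varphi_2(b),
\qquad\text{where } p=e^{f\oplus g-c},\quad a=\int p\,d\beta,\quad b=\int p\,d\alpha .
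\end{equation}

\paragraph{Scores.}
Define the \emph{scores}
\[
S(x)=\log\int e^{g(y)-c(x,y)}d\beta(y),\qquad T(y)=\log\int e^{f(x)-c(x,y)}d\alpha(x),
\]
so that $a=e^{f+S}$ and $b=e^{g+T}$. The graph $u\mapsto\log u+\partial\varphi_i(u)$ is strictly increasing and covers $\R$. Its inverse is a nondecreasing surjection $\Psi_i:\R\to(0,\infty)$. The functions $\log\Psi_i(v)$ and $A_i(v)=v-\log\Psi_i(v)$ are both nondecreasing, hence both $1$-Lipschitz. Condition \eqref{eq:foc} is equivalent to the Sinkhorn system of \cite{SFVTP},
\begin{equation}\label{eq:fixed}
f=-A_1(S),\qquad g=-A_2(T),
\end{equation}
and it gives $a=\Psi_1(S)$ and $b=\Psi_2(T)$.

\begin{lemma}[Existence and bounds]\label{lem:exist}
Potentials exist. Every pair satisfies $|f|,|g|,|S|,|T|\le M$, where $M$ depends only on the $\varphi_i$ and on an upper bound $C_0$ for $\|c\|_\infty+|\log m_\alpha|+|\log m_\beta|$. These four functions are $L$-Lipschitz. If $\alpha=\beta$, $\varphi_1=\varphi_2$ and $c$ is symmetric, there is a pair with $f=g$.
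\end{lemma}

\begin{proof}
Choose $M_0>0$ such that $\pm\log\Psi_i(\pm v)>C_0$ for $v\ge M_0$. If $N\ge M_0$ and $|v|\le N+C_0$, then $|A_i(v)|<N$ by monotonicity. So the map $(f,g)\mapsto(-A_1(S),-A_2(T))$ sends the closed sup-norm ball of any radius $N\ge M_0$ into its interior. In particular all fixed points have norm less than $M_0$, and we take $M=M_0+C_0$. The map is continuous and its values are $L$-Lipschitz, so Schauder's theorem gives a fixed point. In the symmetric case, restrict the map to pairs with $f=g$.
\end{proof}

If $(f,g)$ satisfies \eqref{eq:foc}, then $\mathcal K(f',g')-\mathcal K(f,g)$ is a sum of three nonnegative Bregman terms. They vanish only if $(f',g')$ satisfies \eqref{eq:foc} almost everywhere. By \eqref{eq:fixed}, the pairs of potentials are therefore the minimizers of $\mathcal K$, up to null sets.

\paragraph{The translation.}
The \emph{translation} of a pair of potentials is
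\[
\lambda=\frac1{m_\alpha}\int f\,d\alpha .
\]
The pair $(f-\lambda,g+\lambda)$ is the anchored pair of \cite{APP}, and $\lambda$ is an optimal shift for it. The set $\Lambda=\Lambda(\alpha,\beta)$ of all translations is an interval, by convexity of $\mathcal K$, and it is compact by Lemma~\ref{lem:exist}.

\paragraph{Sampling and risk.}
As in \cite{APP}, the masses are known and we observe $n$ independent pairs $(X_i,Y_i)$. Their law $\xi$ is any coupling of $\alpha/m_\alpha$ and $\beta/m_\beta$. Put $\alpha^n=\frac{m_\alpha}n\sum_i\delta_{X_i}$ and $\beta^n=\frac{m_\beta}n\sum_i\delta_{Y_i}$. The \emph{empirical translation} $\lambda_n$ is any measurable selection from $\Lambda(\alpha^n,\beta^n)$. For fixed entropies and masses, the minimax risk is
\[
\Risk_n(L)=\sup_{\X,\Y,c}\ \inf_{\hat\lambda}\ \sup_{\alpha,\beta,\xi}\ \E\dist\big(\hat\lambda,\Lambda(\alpha,\beta)\big),
\]
where the first supremum is subject to Assumption~\ref{ass:standing}. The estimator knows the cost and may aim at any point of $\Lambda$, so nonuniqueness can only help it. Our upper bounds hold for all $\xi$. Our lower bounds use only product couplings.

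\section{Reduction to a scalar equation}\label{sec:reduction}

The two marginals of a plan have the same mass. We show that this identity determines the translation up to a small error.

\subsection{The balance function}

Fix potentials $(f,g)$ for $(\alpha,\beta)$, with scores $S,T$ and translation $\lambda$. For a second pair of measures $(\hat\alpha,\hat\beta)$, define the nonincreasing function
\[
\hat H(t)=\int\Psi_1(S-t)\,d\hat\alpha-\int\Psi_2(T+t)\,d\hat\beta .
\]
We write $H$ when the second pair is $(\alpha,\beta)$, and $H_n$ when it is $(\alpha^n,\beta^n)$. Since $H(0)=0$,
\[
D(t):=|H(t)|=\int|\Psi_1(S-t)-a|\,d\alpha+\int|\Psi_2(T+t)-b|\,d\beta .
\]
We measure the change of marginals through
\[
\zeta_0=\frac1{m_{\hat\alpha}}\int f\,d\hat\alpha-\lambda,\qquad
\zeta_1(x)=\int p(x,\cdot)\,d(\hat\beta-\beta),\qquad
\zeta_2(y)=\int p(\cdot,y)\,d(\hat\alpha-\alpha),
\]
and set $\delta_j=|\zeta_0|+\|\zeta_1\|_{L^j(\hat\alpha)}+\|\zeta_2\|_{L^j(\hat\beta)}$ for $j\in\{1,\infty\}$.

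\begin{prop}[Scalar reduction]\label{prop:reduction}
Let $(\hat f,\hat g)$ be any potentials for $(\hat\alpha,\hat\beta)$ and the same cost, with scores $\hat S,\hat T$ and translation $\hat\lambda$. Put $\tau=\hat\lambda-\lambda$. There is a constant $C$, depending only on the $\varphi_i$ and on the bound $C_0$ of Lemma~\ref{lem:exist} for the two problems, such that:
\begin{enumerate}
\item[(i)] $\|\hat f-f-\tau\|_{L^1(\hat\alpha)}+\|\hat g-g+\tau\|_{L^1(\hat\beta)}\le C\delta_1$;
\item[(ii)] $|\hat S-S+\tau|\le C(\delta_1+|\zeta_1|)$ and $|\hat T-T-\tau|\le C(\delta_1+|\zeta_2|)$ everywhere;
\item[(iii)] $|\hat H(\tau)|\le C\delta_1$;
\item[(iv)] $\hat H(t)<0$ implies $\tau<t+C\delta_\infty$, and $\hat H(t)>0$ implies $\tau>t-C\delta_\infty$.
\end{enumerate}
\end{prop}

In (iv) the error enters the argument of $\hat H$, so it is not amplified when $\hat H$ is nearly flat. This is what makes sharp rates possible.

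\begin{proof}
Let $F=\hat f-f$ and $G=g-\hat g$, so that $\hat p=p\,e^{F(x)-G(y)}$. All potentials and scores are bounded by $M$.

\step{Step 1: The anchored part.}
We test the equations against sign functions, as in the $L^1$ theory of monotone equations \cite{BS}. For $\theta\in\R$ let $\sigma(v)=\sgn(v-\theta)+\sgn\theta$. This function is nondecreasing, vanishes at $0$ and is bounded by $2$. Monotonicity of $\partial\varphi_i$ and \eqref{eq:foc} give
\[
(\hat a-a)\,\sigma(F)\le0\le(\hat b-b)\,\sigma(G).
\]
With respect to $\hat\alpha\otimes\hat\beta$, the marginal densities of $\hat p-p$ are $\hat a-a-\zeta_1$ and $\hat b-b-\zeta_2$. Hence
\[
\iint(\hat p-p)\,\big(\sigma(F(x))-\sigma(G(y))\big)\,d\hat\alpha\,d\hat\beta\le2\delta_1 .
\]
The integrand is nonnegative. If $\theta$ lies in the closed interval between $F(x)$ and $G(y)$, it is at least a constant times $|F(x)-G(y)|=|F(x)-\theta|+|G(y)-\theta|$.

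Take for $\theta$ a median $\theta_G$ of $G$ under $\hat\beta$. For each $x$, the last condition then holds on at least half of the mass of $\hat\beta$. So $\|F-\theta_G\|_{L^1(\hat\alpha)}\lesssim\delta_1$. In the same way, $\|G-\theta_F\|_{L^1(\hat\beta)}\lesssim\delta_1$ for a median $\theta_F$ of $F$. By the first bound, both the median $\theta_F$ and the mean $\tau-\zeta_0$ of $F$ are within $O(\delta_1)$ of $\theta_G$. This proves (i).

\step{Step 2: The scores.}
By (i),
\[
e^{\hat S(x)-S(x)+\tau}=\frac1{a(x)}\int p(x,y)\,e^{\tau-G(y)}\,d\hat\beta(y)=1+\frac{\zeta_1(x)}{a(x)}+O(\delta_1).
\]
The exponent on the left is bounded, so the first bound in (ii) follows. The second is symmetric.

\step{Step 3: Mass balance.}
Insert (ii) into the identity $\int\Psi_1(\hat S)\,d\hat\alpha=\int\Psi_2(\hat T)\,d\hat\beta$. Since the $\Psi_i$ are locally Lipschitz, we get (iii). Since they are nondecreasing, we get $\hat H(\tau+C\delta_\infty)\le0\le\hat H(\tau-C\delta_\infty)$, which implies (iv).
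\end{proof}

Taking $(\hat\alpha,\hat\beta)=(\alpha,\beta)$ in (iii) shows that $\Lambda=\{\lambda\}$ whenever $D(t)>0$ for all $t\ne0$. For empirical marginals, Lemma~\ref{lem:emp} in the appendix gives $\E\delta_1\lesssim n^{-1/2}$. So (i) is a parametric bound for the anchored potentials. Combining (iii) with the same lemma gives
\begin{equation}\label{eq:ED}
\E\,D(\lambda_n-\lambda)\lesssim n^{-1/2}.
\end{equation}

\subsection{Two tools for lower bounds}

\begin{lemma}[Prescribing the scores]\label{lem:realize}
Let $S,T$ be Lipschitz functions with $\int\Psi_1(S)\,d\alpha=\int\Psi_2(T)\,d\beta=:m$. Then they are the scores of a pair of potentials for the cost $c=\log m-S\oplus T$.
\end{lemma}

\begin{proof}
Define $f,g$ by \eqref{eq:fixed}. Then $\int e^{g-c}d\beta=m^{-1}e^S\int\Psi_2(T)\,d\beta=e^S$, and likewise $\int e^{f-c}d\alpha=e^T$.
\end{proof}

\begin{lemma}[Two-point bound]\label{lem:twopoint}
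Fix potentials for $(\alpha,\beta)$ and $t>0$. Suppose that $\chi:\X\to[-\frac12,\frac12]$ satisfies
\[
\int\chi\,d\alpha=0,\qquad n\int\chi^2d\alpha\le C_1,\qquad \int a\chi\,d\alpha>2\max\{D(t),D(-t)\}.
\]
Let $\alpha^\pm=(1\pm\chi)\alpha$. Then every estimator satisfies
\[
\max_\pm\ \E_\pm\dist\big(\hat\lambda,\Lambda(\alpha^\pm,\beta)\big)\ge\kappa\big(t-C\|\chi\|_{L^1(\alpha)}\big),
\]
where $\kappa>0$ depends only on $C_1/m_\alpha$.
\end{lemma}

\begin{proof}
Let $H^\pm$ be the balance functions of $(\alpha^\pm,\beta)$. We have $H^+(t)\ge\int a\chi\,d\alpha-\frac32D(t)>0$, and similarly $H^-(-t)<0$. In both cases $\delta_\infty\lesssim\|\chi\|_{L^1(\alpha)}$. By Proposition~\ref{prop:reduction}(iv), the two sets $\Lambda(\alpha^\pm,\beta)$ are at distance at least $2(t-C\|\chi\|_{L^1(\alpha)})$. The Kullback--Leibler divergence between the laws of the two samples is at most
\[
\frac n{m_\alpha}\int\frac{4\chi^2}{1-\chi}\,d\alpha\le\frac{8C_1}{m_\alpha}.
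\]
Every test between them therefore has maximal error probability at least $\frac14e^{-8C_1/m_\alpha}$ \cite[Theorem~2.2]{Tsybakov}. Apply this to the test that selects the set nearest to $\hat\lambda$.
\end{proof}

\section{The exact range of the parametric rate}\label{sec:criterion}

Let $K_i\subset(0,\infty)$ be the set of points at which $\varphi_i$ is not differentiable. Equivalently, $u\in K_i$ when $\Psi_i^{-1}(u)$ is an interval of positive length. Let $Z_i\supset K_i$ be the set of points with no neighborhood on which $\varphi_i$ has a Lipschitz derivative. It is closed in $(0,\infty)$.

\begin{thm}[Criteria for the parametric rate and for consistency]\label{thm:criterion}
Fix $\eta>0$, and entropies and masses as in Assumption~\ref{ass:standing}.
\begin{enumerate}
\item[(a)] If $m_\alpha\conv Z_1\cap m_\beta\conv Z_2=\emptyset$, then the translation is unique and $\E|\lambda_n-\lambda|\le Cn^{-1/2}$. Otherwise $\sqrt n\,\Risk_n(L)\to\infty$ for all large $L$.
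\item[(b)] If $m_\alpha\conv K_1\cap m_\beta\conv K_2=\emptyset$, then the translation is unique and $\E|\lambda_n-\lambda|\to0$. Otherwise $\inf_n\Risk_n(L)>0$ for all large $L$.
\end{enumerate}
For each $L$, the upper bounds are uniform over the spaces, the costs, the measures and $\xi$. The lower bounds already hold with $|\X|=4$ and $|\Y|=2$.
\end{thm}

\begin{proof}
Let $P_1,P_2$ be the laws of $S,T$ under $\alpha/m_\alpha$ and $\beta/m_\beta$. They belong to the weakly compact set $\mathcal Q$ of pairs of probability measures on $[-M,M]$ such that
\begin{equation}\label{eq:balance}
m_\alpha\int\Psi_1\,dP_1=m_\beta\int\Psi_2\,dP_2 .
\end{equation}
For fixed $t$, the quantity $D(t)$ is a continuous function of $(P_1,P_2)\in\mathcal Q$.

\step{Step 1: Upper bound in (b).}
Suppose that $D(t)=0$ at some point of $\mathcal Q$, with $t\ne0$. Then $\Psi_i$ takes its values in $K_i$, $P_i$-almost surely. The common value in \eqref{eq:balance} then lies in both $m_\alpha\conv K_1$ and $m_\beta\conv K_2$, which is excluded. Hence $\min_{\mathcal Q}D(t)>0$ for every $t\ne0$, and the translation is unique. Since $D$ is monotone on each side of $0$, \eqref{eq:ED} gives $\PP(|\lambda_n-\lambda|\ge t)\le C_tn^{-1/2}$ for each $t>0$. We conclude because $|\lambda_n-\lambda|\le2M$.

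\step{Step 2: Upper bound in (a).}
The function $\sum_i\int\min\{1,\dist(\Psi_i,Z_i)\}\,dP_i$ is continuous on $\mathcal Q$. It is positive by the argument of Step~1, so it is at least some $4\theta>0$. At each point of $\mathcal Q$ there is therefore an index $i$ with $P_i(E_i)\ge\theta$, where
\[
E_i=\{v\in[-M,M]:\dist(\Psi_i(v),Z_i)\ge\theta\}.
\]
The function $\log+\varphi_i'$, which inverts $\Psi_i$, is Lipschitz on a neighborhood of the compact set $\Psi_i(E_i)$. Hence $|\Psi_i(v+t)-\Psi_i(v)|\gtrsim|t|$ for $v\in E_i$ and small $|t|$. It follows that $D(t)\gtrsim|t|$ for small $|t|$, and by monotonicity for $|t|\le2M$. Now use \eqref{eq:ED}.

\step{Step 3: Lower bound in (b).}
Choose convex combinations $\bar a=\theta_1u_1+\theta_2u_2$ and $\bar b=\theta_1'u_1'+\theta_2'u_2'$ with $u_j\in K_1$, $u'_j\in K_2$ and $m_\alpha\bar a=m_\beta\bar b$. Give $\X=\{x_1,x_2,x_+,x_-\}$ and $\Y=\{y_1,y_2\}$ the discrete metric. Let $\alpha_0$ put mass $m_\alpha\theta_j$ on $x_j$, and let $\beta$ put mass $m_\beta\theta_j'$ on $y_j$.

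Let $S(x_j)$ and $T(y_j)$ be the midpoints of $\Psi_1^{-1}(u_j)$ and $\Psi_2^{-1}(u_j')$. Let $2t>0$ be the length of the shortest of these four intervals. Choose $S(x_\pm)$ such that
\[
\Psi_1(S(x_+)-t)>\bar a>\Psi_1(S(x_-)+t).
\]
Lemma~\ref{lem:realize} gives a cost for which these are scores of $(\alpha_0,\beta)$. Let $\alpha^\pm$ be $(1-w)\alpha_0$ plus an atom of mass $wm_\alpha$ at $x_\pm$, where $0<w<1$. Then $H^+(t)>0>H^-(-t)$. By Proposition~\ref{prop:reduction}(iv), the sets $\Lambda(\alpha^\pm,\beta)$ are at distance at least $2t-Cw$. The laws of the two samples are within $nw$ in total variation. Letting $w\to0$ gives $\Risk_n(L)\ge t$ for every $n$.

\step{Step 4: Almost flat pieces of $\Psi_i$.}
Let $u\in Z_i$ and $0<\epsilon<u/2$. We claim that for \emph{every} sufficiently small $t>0$ there is $v$ with
\begin{equation}\label{eq:flat}
|\Psi_i(v)-u|\le\epsilon,\qquad \Psi_i(v+t)-\Psi_i(v-t)\le\epsilon t .
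\end{equation}
Indeed, $\log+\partial\varphi_i$ is not a Lipschitz function on $[u-\epsilon,u+\epsilon]$. So there are $v_1<v_2$, mapped into this interval by $\Psi_i$, with $\Psi_i(v_2)-\Psi_i(v_1)\le\frac\epsilon4(v_2-v_1)$. If $2t\le v_2-v_1$, then $[v_1,v_2]$ contains at least $(v_2-v_1)/(4t)$ nonoverlapping intervals of length $2t$. The midpoint of one of them satisfies \eqref{eq:flat}.

\step{Step 5: Lower bound in (a).}
Take $\bar a,\bar b,\X,\Y,\alpha_0,\beta$ as in Step~3, now with $u_j\in Z_1$ and $u_j'\in Z_2$. Let $\epsilon$ be small and $t=\kappa_1(n\epsilon)^{-1/2}$, where $\kappa_1\le1$ is fixed below. Suppose that $n\epsilon$ is large and that \eqref{eq:flat} has a solution for each of $u_1,u_2,u_1',u_2'$. Use these solutions as $S(x_j)$ and $T(y_j)$. Fix $S(x_\pm)$ with $\Psi_1(S(x_\pm))=(1\pm\frac12)\bar a$.

Put $C_2=2(1+m_\beta/m_\alpha)/\bar a$. Let $\alpha$ be $(1-2C_2\epsilon)\alpha_0$ plus atoms of mass $m_\alpha w_\pm$ at $x_\pm$, where $w_++w_-=2C_2\epsilon$. Equation \eqref{eq:balance} determines $w_+-w_-$, and the first part of \eqref{eq:flat} gives $|w_+-w_-|\le C_2\epsilon$. Thus $w_\pm\asymp\epsilon$. Lemma~\ref{lem:realize} provides a cost, which is bounded independently of $\epsilon$ and $n$. The second part of \eqref{eq:flat} gives $D(\pm t)\le C\epsilon t=C\kappa_1\sqrt{\epsilon/n}$. Now take
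\[
\chi=\sqrt{\frac\epsilon n}\,\Big(\frac{\one_{x_+}}{w_+}-\frac{\one_{x_-}}{w_-}\Big).
\]
It has mean zero, and
\[
|\chi|\lesssim(n\epsilon)^{-1/2},\qquad n\int\chi^2d\alpha\lesssim1,\qquad
\int a\chi\,d\alpha=m_\alpha\bar a\sqrt{\epsilon/n},\qquad \|\chi\|_{L^1(\alpha)}=2m_\alpha\sqrt{\epsilon/n}.
\]
Lemma~\ref{lem:twopoint} applies if $\kappa_1$ is a small constant. For small $\epsilon$ it yields
\begin{equation}\label{eq:lbeps}
\Risk_n(L)\gtrsim(n\epsilon)^{-1/2},
\end{equation}
where $L$ and the implicit constant do not depend on $\epsilon$ or $n$. By Step~4, for each fixed small $\epsilon$ this holds for all large $n$. Hence $\sqrt n\,\Risk_n(L)\to\infty$.
\end{proof}

\begin{rem}
If $\varphi_i^*$ is strongly convex on compact sets, then $Z_i=\emptyset$. So the assumption of \cite{APP} is a special case of (a). For equal masses and $\varphi_1=\varphi_2=\varphi$, the rate $n^{-1/2}$ holds exactly when $\varphi$ is locally $C^{1,1}$, which is the local form of that assumption. For unequal masses it can hold with no strong convexity at all. With TV, for instance, $K_i=Z_i=\{1\}$. The rate is then parametric if $m_\alpha\ne m_\beta$, while no estimator is uniformly consistent if $m_\alpha=m_\beta$.
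\end{rem}

\section{Sample complexity without strong convexity}\label{sec:power}

We now compute the rate for a family on which the criterion fails.

\begin{assumption}\label{ass:power}
The masses are $m_\alpha=m_\beta=1$, and $\varphi_1(u)=\varphi_2(u)=\rho|u-1|^q$ with $\rho>0$ and $1\le q<2$.
\end{assumption}

This assumption holds throughout the section. We write $\Psi=\Psi_i$ and $A=A_i$. Put $k=1/(q-1)$ if $q>1$, and $k=1$ if $q=1$. Inverting $\log+\partial\varphi_i$ gives, on bounded sets,
\begin{equation}\label{eq:Psi}
\begin{aligned}
&|\Psi(v)-1|\asymp|v|^k,\quad \Psi'(v)\asymp|v|^{k-1} &&\text{if } q>1,\\
&\log\Psi(v)=\sgn(v)\,(|v|-\rho)_+ &&\text{if } q=1 .
\end{aligned}
\end{equation}
Let $Q=[-\frac12,\frac12]^d$ with $d\ge2$. Let $\Dens^s(B)$ be the class of probability densities on $Q$ with values in $[1/B,B]$ and, if $s>0$, with $C^s$ norm at most $B$. We identify measures with their densities. In statements about $Q$, constants may also depend on $d,s,B$.

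\subsection{Noise and slope of the balance function}

The noise in $H_n$ comes from the points where the plan creates or destroys mass. The same points give $H$ its slope. The next lemma compares the two effects.

Work on the disjoint union $\X\sqcup\Y$ with the measure $\alpha+\beta$. Let $V$ equal $S$ on $\X$ and $T$ on $\Y$, and put $\psi=\Psi(V)-1$. Let $z=|V|$ if $q>1$, and $z=(|V|-\rho)_+$ if $q=1$. For $0<t\le2M$, let $\Delta\ge0$ equal $a-\Psi(S-t)$ on $\X$ and $\Psi(T+t)-b$ on $\Y$. Finally put
\[
W=\frac{D(t)}t=\frac{\|\Delta\|_1}t,\qquad \bar z=\max\{t,\sup z\}.
\]

\begin{lemma}[Noise against slope]\label{lem:slope}
We have
\begin{equation}\label{eq:moments}
\|\psi\|_1\lesssim\bar z\,W,\qquad \|\psi\|_2^2+\|\Delta\|_2^2\lesssim\bar z^{\,k+1}W,
\end{equation}
and $W\gtrsim t^{k-1}$ if $q>1$. Suppose in addition that $\X=\Y=Q$, $\alpha,\beta\in\Dens^0(B)$ and $\lambda=\max\Lambda$. Then
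\begin{equation}\label{eq:ell}
\ell:=W^{1/(k-1+d)}\gtrsim\max\{\bar z,\ t^{1/(1+s_q)}\},
\end{equation}
and $\psi=\psi_0+\psi_1$ for Lipschitz functions with $\|\psi_0\|_1\lesssim tW$ and $\|\nabla\psi_1\|_1\lesssim W$.
\end{lemma}

\begin{proof}
By \eqref{eq:Psi},
\begin{equation}\label{eq:pointwise}
|\psi|\asymp z^k,\qquad \min\{z,t\}\,z^{k-1}\lesssim\Delta\lesssim t\,(z+t)^{k-1}.
\end{equation}
If $q>1$, we even have $\Delta\asymp t(z+t)^{k-1}$, and so $W\gtrsim t^{k-1}$. In all cases $z\le\bar z\min\{z,t\}/t$, whence $|\psi|+\Delta\lesssim\bar z\Delta/t$. Also $|\psi|+\Delta\lesssim\bar z^{\,k}$. These two bounds give \eqref{eq:moments}.

We pass to the cube, and first show that $W\gtrsim t^d$ if $q=1$. Suppose that $\min S>-\rho$ and $\max T<\rho$. Then $a\ge1\ge b$, and mass balance forces $a=b=1$ everywhere. For small $\theta>0$, the scores $S-\theta$ and $T+\theta$ of $(f+\theta,g-\theta)$ still lie in $[-\rho,\rho]$. This pair then solves \eqref{eq:fixed}, which contradicts $\lambda=\max\Lambda$. So there is a point where $S\le-\rho$ or a point where $T\ge\rho$. Within distance $t/(2L)$ of it, $\Delta\gtrsim t$. Hence $W\gtrsim t^d$.

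The two lower bounds on $W$ give $\ell\gtrsim t^{1/(1+s_q)}\gtrsim t$ for every $q$. If $\bar z>t$, then $z\ge\bar z/2$ within distance $\bar z/(2L)$ of a maximizer of $z$. By \eqref{eq:pointwise}, $\Delta\gtrsim t\bar z^{\,k-1}$ there, so $W\gtrsim\bar z^{\,k-1+d}$. This proves \eqref{eq:ell}.

If $q>1$, take $\psi_0=0$ and note that $|\nabla\psi|\lesssim z^{k-1}\lesssim\Delta/t$. If $q=1$, let $\psi_0$ be $\psi$ clipped to $[-t,t]$, so that $|\psi_0|\lesssim\Delta$. The gradient of $\psi_1$ is then bounded and vanishes almost everywhere outside $\{|\psi|>t\}$. This set has measure at most $\|\psi_0\|_1/t\lesssim W$.
\end{proof}

The same proof applies to negative shifts, with $D(-t)$ and $\lambda=\min\Lambda$.

\subsection{Hard instances}

The bounds above are attained when mass is destroyed only in a few small balls. For TV and the quadratic cost, this can be arranged at the vertices of the cube. Let $\mathsf v$ be a vertex of $Q$ and define
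\begin{equation}\label{eq:rhoeta}
\rho_\eta=\frac\eta2\log\iint_{Q^2}e^{-|x-y|^2/\eta}\,dx\,dy-\eta\log\int_Qe^{-|\mathsf v-y|^2/\eta}\,dy .
\end{equation}

\begin{lemma}[Localized loss of mass]\label{lem:hard}
For all $\eta,\rho>0$ and all small $r>0$, there are a symmetric cost $c_r$, a probability density $\alpha_r$ on $Q$, and potentials $f=g$ for $(\alpha_r,\alpha_r)$ with the following properties, uniformly in $r$.
\begin{enumerate}
\item[(i)] The costs are bounded and Lipschitz. The densities are bounded below and bounded in each $C^s$.
\item[(ii)] We have $0\le1-a\lesssim r^k$ and $\alpha_r(a\ne1)\lesssim r^d$. Moreover $1-a\gtrsim r^k$ on a ball in $Q$ of radius $\asymp r$.
\item[(iii)] We have $D(\pm t)\lesssim t\,r^{k-1+d}$ for $0<t\le r^{1+s_q}$.
\end{enumerate}
If $q=1$ and $\rho_\eta<\rho<d/4$, one can take $c_r=|x-y|^2$. Furthermore, $0<\rho_\eta<d/4$ for every $\eta>0$, and $\rho_\eta\to0$ as $\eta\to0$.
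\end{lemma}

\begin{proof}
If $q>1$, take $\alpha_r$ uniform and $S(x)=T(x)=-(r-|x|)_+$ in Lemma~\ref{lem:realize}. Properties (i) and (ii) are immediate. By \eqref{eq:Psi}, $D(\pm t)\lesssim t(r^{k-1+d}+t^{k-1})$. This gives (iii), because $(1+s_q)(k-1)=k-1+d$.

Now let $q=1$. We normalize $\eta=1$ and take $c=\theta|x-y|^2$. The original quadratic cost corresponds to $\theta=1/\eta$, with $\rho$ replaced by $\rho/\eta$.

\step{Step 1: An explicit family.}
For $u\ge0$, let $\nu_u$ be the multiple of $e^{-u|x|^2}dx$ on $Q$ such that $\iint e^{-c}\,d\nu_u\,d\nu_u=1$. Define
\[
S_u(x)=\log\int e^{-c(x,y)}d\nu_u(y),\qquad \omega(u)=-S_u(\mathsf v).
\]
Then $e^{S_u}\nu_u$ has a smooth positive probability density. Up to a constant, $S_u(x)=\sum_j\sigma_u(x_j)$, where $\sigma_u(x)=\log\int_{-1/2}^{1/2}e^{-\theta(x-y)^2-uy^2}dy$. The function $\sigma_u$ is even, and it is concave by Pr\'ekopa's theorem. It is analytic and nonconstant, so $\sigma_u(0)>\sigma_u(\frac12)$. Concavity gives $\sigma_u(x)-\sigma_u(\frac12)\ge(1-2|x|)(\sigma_u(0)-\sigma_u(\frac12))$ for $|x|\le\frac12$. Since $S_u$ is also Lipschitz, we have, uniformly for bounded $u$,
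\begin{equation}\label{eq:cone}
S_u(x)+\omega(u)\asymp\dist(x,\{\text{vertices of }Q\}).
\end{equation}
Because $c\ge0$ and $e^{S_u}\nu_u$ is a probability measure,
\begin{equation}\label{eq:top}
\max_Qe^{S_u}\le\nu_u(Q)=\int e^{-S_u}\,e^{S_u}d\nu_u<e^{\omega(u)} .
\end{equation}
In particular $\omega(u)>0$.

\step{Step 2: The range of $\omega$.}
As $u\to\infty$, $\nu_u$ converges weakly to the unit mass at $0$. So $\omega(u)\to\theta d/4$. Let $\bar\nu$ be the probability measure on $Q$ proportional to $e^{-\theta|y|^2}dy$, and put
\[
J(x)=\int e^{2\theta x\cdot y}d\bar\nu(y)=\int\prod_j\cosh(2\theta x_jy_j)\,d\bar\nu(y).
\]
Expanding $|x-y|^2$ gives $e^{-\omega(0)}=e^{-\theta d/4}J(\mathsf v)(\int J\,d\bar\nu)^{-1/2}$. Since $J\le J(\mathsf v)$ on $Q$ and $J(\mathsf v)>1$, we get $\omega(0)<\theta d/4$.

From now on we assume
\begin{equation}\label{eq:window}
\omega(0)<\rho<\theta d/4 .
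\end{equation}
For any given $\rho$ this holds when $\theta$ is slightly larger than $4\rho/d$, because $\omega(0)$ is continuous in $\theta$. For $\theta=1/\eta$ we have $\omega(0)=\rho_\eta/\eta$. So $0<\rho_\eta<d/4$, and \eqref{eq:window} reads $\rho_\eta<\rho<d/4$ in the original units. For $\eta\le1$, the first integral in \eqref{eq:rhoeta} is at most $1$ and the second is at least $(\sqrt\eta/e)^d$. Hence $\rho_\eta\to0$.

\step{Step 3: The potentials.}
By \eqref{eq:window} and continuity, for small $r$ there is $u$ in a fixed bounded interval with $\omega(u)=\rho+r$. Set $\alpha_r=e^{S_u}\nu_u$, which satisfies (i). By \eqref{eq:top} and compactness, $S_u\le\rho-2\kappa$ for a constant $\kappa>0$ and all small $r$. Thus $A(S_u)=\max\{S_u,-\rho\}$.

Let $\bar\alpha=e^{A(S_u)}\nu_u$. The pair $f=g=-A(S_u)$ has scores $S_u$ for the marginals $(\bar\alpha,\bar\alpha)$, so it is a pair of potentials for them. By \eqref{eq:cone}, $\bar\alpha$ and $\alpha_r$ are within $O(r^{d+1})$ in total variation. Let $S=T$ be the score of a symmetric pair of potentials for $(\alpha_r,\alpha_r)$. By Proposition~\ref{prop:reduction}(ii), both $S-S_u+\tau$ and $S-S_u-\tau$ are $O(r^{d+1})$. Therefore $\|S-S_u\|_\infty\lesssim r^{d+1}$.

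For small $r$ we obtain $-\rho-2r\le S\le\rho-\kappa$. By \eqref{eq:cone}, the set $\{S\le-\rho+r\}$ lies within $O(r)$ of the vertices, and the set $\{S\le-\rho-r/2\}$ contains a ball of radius $\asymp r$. Outside the first set, $\Psi(S\pm t)=1$ for $0\le t\le r$. Properties (ii) and (iii) now follow from \eqref{eq:Psi}.
\end{proof}

\subsection{Minimax rates}

We record two bounds that are used below. Proposition~\ref{prop:reduction}(iv) gives, for every $t_0>0$,
\begin{equation}\label{eq:integrate}
(\hat\lambda-\lambda)_+\le t_0+C\delta_\infty+\int_{t_0\le t\le2M}\one\{\hat H(t)\ge0\}\,dt .
\end{equation}
Next, $H_n(t)$ is an average of $n$ independent variables with mean $-tW$ and second moment $O(\|\psi\|_2^2+\|\Delta\|_2^2)$. When $W>0$, Chebyshev's inequality and \eqref{eq:moments} give
\begin{equation}\label{eq:cheb}
\PP\big(H_n(t)\ge0\big)\lesssim\frac{\bar z^{\,k+1}}{n\,t^2\,W}.
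\end{equation}
Since $\Lambda$ is an interval, $\dist(\hat\lambda,\Lambda)=(\hat\lambda-\max\Lambda)_++(\min\Lambda-\hat\lambda)_+$. In the upper bounds we treat the first term, with $\lambda=\max\Lambda$. The second is handled in the same way with negative shifts.

\begin{thm}[Arbitrary probability measures]\label{thm:free}
Under Assumptions~\ref{ass:standing} and~\ref{ass:power} with $1<q<2$, for all large $L$ we have
\[
\Risk_n(L)\asymp n^{-(q-1)/q}\qquad\text{as } n\to\infty .
\]
The empirical translation attains this rate.
\end{thm}

\begin{proof}
Note that $(q-1)/q=1/(k+1)<1/2$. Since $\bar z\lesssim1$ and $W\gtrsim t^{k-1}$, the probability in \eqref{eq:cheb} is $O(1/(nt^{k+1}))$. Lemma~\ref{lem:emp} gives $\E\delta_\infty\lesssim\sqrt{\log(2n)/n}$. The upper bound follows from \eqref{eq:integrate} with $t_0=n^{-1/(k+1)}$.

For the lower bound, use Step~5 of the proof of Theorem~\ref{thm:criterion} with $u_j=u_j'=1$ and $\epsilon=C_3n^{-(k-1)/(k+1)}$, where $C_3\ge1$. Then $\epsilon\to0$, $n\epsilon\to\infty$ and $t\le n^{-1/(k+1)}$. By \eqref{eq:Psi}, the point $v=0$ satisfies \eqref{eq:flat} if $C_3$ is large. So \eqref{eq:lbeps} gives $\Risk_n(L)\gtrsim n^{-1/(k+1)}$.
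\end{proof}

For a cost $c$ on $Q\times Q$, define
\[
\Risk_n^s(c)=\inf_{\hat\lambda}\sup_{\alpha,\beta\in\Dens^s(B),\,\xi}\E\dist(\hat\lambda,\Lambda),
\qquad
\Risk_n^{s,\mathrm{emp}}(c)=\sup_{\alpha,\beta\in\Dens^s(B),\,\xi}\E\dist(\lambda_n,\Lambda).
\]

\begin{thm}[Curse of dimensionality for the translation]\label{thm:cube}
Suppose that Assumption~\ref{ass:power} holds. Let $\eta>0$, $d\ge2$ and $s\ge0$, and recall $s_q$ and $\gamma$ from \eqref{eq:exponents}.
\begin{enumerate}
\item[(a)] If $L$ and $B$ are large enough, then as $n\to\infty$
\[
\sup_c\Risk_n^s(c)\asymp n^{-\gamma(\max\{s,s_q\})},\qquad
\sup_c\Risk_n^{s,\mathrm{emp}}(c)\asymp n^{-\gamma(s_q)}=n^{-\frac{q-1}q-\frac{2-q}{qd}} .
\]
The suprema are over costs with $\max\{\|c\|_\infty,\Lip c\}\le L$. The upper bounds hold for all $L$ and $B$.
\item[(b)] Let $q=1$, $c(x,y)=|x-y|^2$ and $\rho_\eta<\rho<d/4$. If $B$ is large enough, then as $n\to\infty$
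\[
\Risk_n^s(c)\asymp n^{-\frac{1+s}{2s+d}},\qquad \Risk_n^{s,\mathrm{emp}}(c)\asymp n^{-1/d}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
The upper bounds below are uniform in the cost. The lower bounds use the cost of Lemma~\ref{lem:hard}, which is quadratic in case (b). So we prove (a) and (b) together. Note that $\gamma\le\frac12$, because $d\ge2$.

\step{Step 1: Upper bound for the empirical translation.}
Let $h=n^{-1/(2s_q+d)}$ and $t_n=h^{1+s_q}$, so that $t_n^2=h^{2-d}/n$. For $t\ge t_n$, \eqref{eq:ell} gives $\ell\gtrsim h$. Therefore $\bar z^{\,k+1}/W\lesssim\ell^{2-d}\lesssim h^{2-d}$, and \eqref{eq:cheb} becomes $\PP(H_n(t)\ge0)\lesssim t_n^2/t^2$. On the cube, $\E\delta_\infty\lesssim n^{-1/2}\le t_n$ by Lemma~\ref{lem:emp}. Taking $t_0=t_n$ in \eqref{eq:integrate} bounds the risk by $Ct_n=Cn^{-\gamma(s_q)}$. This also gives the minimax upper bound when $s\le s_q$.

\step{Step 2: Minimax upper bound when $s>s_q$.}
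Let $h\asymp n^{-1/(2s+d)}$ be the inverse of an integer and put $t_n=h^{1+s}$. Again $t_n^2\asymp h^{2-d}/n$. Divide $Q$ into cubes of side $h$. Let $\Pi$ be the orthogonal projection in $L^2(dx)$ onto the functions that are polynomials of degree at most $\lfloor s\rfloor$ on each cube. Using its kernel, define
\begin{equation}\label{eq:projection}
\hat\alpha(x)=\frac1n\sum_i\Pi(x,X_i),\qquad \hat\beta(y)=\frac1n\sum_i\Pi(y,Y_i).
\end{equation}
Both functions integrate to $1$. Take $\hat\lambda=\max\Lambda(\hat\alpha,\hat\beta)$ if both are nonnegative, and $\hat\lambda=0$ otherwise. By Lemma~\ref{lem:proj}, the event $E=\{\hat\alpha\ge\alpha/2,\ \hat\beta\ge\beta/2\}$ has probability $1-O(1/n)$, and $\E[\delta_\infty\one_E]\lesssim t_n$. On $E$,
\[
\hat H(t)\le N-\frac{tW}2,\qquad\text{where } N=\int_\X\psi\,d(\hat\alpha-\alpha)-\int_\Y\psi\,d(\hat\beta-\beta).
\]
By Lemmas~\ref{lem:slope} and~\ref{lem:proj},
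\[
\Var N\lesssim\frac{\min\{\|\psi\|_2^2,\ h^{-d}\|\psi\|_1^2\}}n
\lesssim\frac{W^2}n\min\{\ell^{2-d},\ h^{-d}\ell^2\}\le\frac{W^2h^{2-d}}n\asymp W^2t_n^2 .
\]
The same two lemmas give
\[
|\E N|\lesssim h^s\|\psi_0\|_1+h^{s+1}\|\nabla\psi_1\|_1\lesssim(h^st+t_n)W .
\]
Thus $|\E N|\le tW/4$ when $n$ is large and $t\ge C_4t_n$, for a large constant $C_4$. For such $t$, Chebyshev's inequality gives $\PP(E\cap\{\hat H(t)\ge0\})\lesssim t_n^2/t^2$. Apply \eqref{eq:integrate} on $E$ with $t_0=C_4t_n$, and bound the loss by $2M$ outside $E$. The risk is $O(t_n)=O(n^{-\gamma(s)})$.

\step{Step 3: Lower bound for all estimators.}
Let $\bar s=\max\{s,s_q\}$ and take the instance of Lemma~\ref{lem:hard} with $r=n^{-1/(2\bar s+d)}$. Rescale a fixed nonzero smooth bump with values in $[0,\frac12]$ to a function $\phi$ supported in the ball of property (ii). Set
\[
\chi=r^{\bar s}\Big(\int\phi\,d\alpha_r-\phi\Big).
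\]
Then $\chi$ has mean zero, $|\chi|\le\frac12$ and $\|\chi\|_{C^s}\lesssim1$. So $(1\pm\chi)\alpha_r\in\Dens^s(B)$ for a large $B$ independent of $n$. Moreover $\int\chi^2d\alpha_r\lesssim r^{2\bar s+d}=1/n$ and $\|\chi\|_{L^1(\alpha_r)}\lesssim r^{\bar s+d}$. By property (ii), for small $r$,
\[
\int a\chi\,d\alpha_r=r^{\bar s}\Big(\int(1-a)\phi\,d\alpha_r-\int(1-a)\,d\alpha_r\int\phi\,d\alpha_r\Big)\gtrsim r^{\bar s+k+d}.
\]
For $t=\kappa_1r^{1+\bar s}$ with $\kappa_1\le1$, property (iii) gives $D(\pm t)\lesssim\kappa_1r^{\bar s+k+d}$. So Lemma~\ref{lem:twopoint} applies when $\kappa_1$ is a small constant. As $d\ge2$, the risk is at least a constant times
\[
\kappa_1r^{1+\bar s}-Cr^{d+\bar s}\gtrsim n^{-\gamma(\bar s)} .
\]

\step{Step 4: Lower bound for the empirical translation.}
If $d=2$, then $\gamma\equiv\frac12$ and Step~3 suffices. Let $d\ge3$. Take the instance of Lemma~\ref{lem:hard} with $r=n^{-1/(2s_q+d)}$, and a product coupling. By (ii) and \eqref{eq:Psi}, $D(t)>0$ for $t\ne0$, so $\Lambda=\{\lambda\}$.

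The variable $H_n(0)=\frac1n\sum_i(a(X_i)-a(Y_i))$ is symmetric. Its summands are $O(r^k)$ and have variance $\asymp r^{2k+d}$. Since $nr^d\ge1$,
\[
\E H_n(0)^2\asymp r^{2(k+d+s_q)},\qquad \E H_n(0)^4\lesssim\big(\E H_n(0)^2\big)^2 .
\]
By the Paley--Zygmund inequality, $H_n(0)\ge\kappa_2r^{k+d+s_q}$ with probability at least $2\kappa_2$, for some $\kappa_2>0$. Let $t=\kappa_3r^{1+s_q}$. The variable $H_n(0)-H_n(t)$ is nonnegative and has mean $D(t)\lesssim\kappa_3r^{k+d+s_q}$. For small $\kappa_3$, Markov's inequality gives $\PP(H_n(t)>0)\ge\kappa_2$. Proposition~\ref{prop:reduction}(iv) and Lemma~\ref{lem:emp} now yield
\[
\E|\lambda_n-\lambda|\ge\kappa_2t-Cn^{-1/2}\gtrsim n^{-\gamma(s_q)},
\]
because $\gamma(s_q)<\frac12$ when $d\ge3$.
\end{proof}

\begin{rem}
The minimax rates of Theorem~\ref{thm:cube} also hold for estimating $(f,g)$, when the loss is the sup-norm distance to the set of potentials. For the upper bound, the marginals have full support, so all pairs of potentials are translates of one another by Proposition~\ref{prop:reduction}(i). They therefore share the same $\zeta_j$. Apply Proposition~\ref{prop:reduction}(ii) and \eqref{eq:fixed} to the pair whose translation is nearest to $\hat\lambda$, and use the bounds on $\bar\delta$ in the appendix. For the lower bound, turn an estimator $\hat f$ into $\hat\lambda=\int\hat f\,d\alpha_r$ in Step~3. This adds only $O(\|\chi\|_{L^1(\alpha_r)})$ to the loss.
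\end{rem}

\section{Conclusion}

For entropies that are finite on $(0,\infty)$, the parametric control of the translation in \cite{APP} extends exactly to the entropies and masses described by Theorem~\ref{thm:criterion}. Outside that range, the translation can be statistically harder than the anchored potentials, and its minimax rate can depend on the dimension at fixed regularization. These lower bounds concern the dual variables and are consistent with the plan-level theorem of \cite{APP}.

The lower bounds are minimax statements, and the least favorable marginals vary with $n$. In Theorem~\ref{thm:criterion}(a) and for $q>1$, the least favorable cost varies with $n$ as well. We have not determined the rates for smooth costs when $q>1$, or the dependence of the constants on $\eta$. Hard constraints, such as the range divergence, and unknown masses are also left open.

\begin{thebibliography}{99}

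\bibitem{APP} F.~Andrade, G.~Peyr\'e, and C.~Poon. Sample complexity of unbalanced entropic OT. arXiv:2606.24987, 2026.

\bibitem{BS} H.~Brezis and W.~A. Strauss. Semi-linear second-order elliptic equations in $L^1$. \emph{J. Math. Soc. Japan}, 25, 1973.

\bibitem{CDLZ} S.~Chatterjee, J.~Duchi, J.~Lafferty, and Y.~Zhu. Local minimax complexity of stochastic convex optimization. In \emph{NeurIPS}, 2016.

\bibitem{CPSV} L.~Chizat, G.~Peyr\'e, B.~Schmitzer, and F.-X. Vialard. Scaling algorithms for unbalanced optimal transport problems. \emph{Math. Comp.}, 87, 2018.

\bibitem{dBGLN} E.~del Barrio, A.~Gonz\'alez-Sanz, J.-M. Loubes, and J.~Niles-Weed. An improved central limit theorem and fast convergence rates for entropic transportation costs. \emph{SIAM J. Math. Data Sci.}, 5, 2023.

\bibitem{DL} D.~L. Donoho and R.~C. Liu. Geometrizing rates of convergence, II. \emph{Ann. Statist.}, 19, 1991.

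\bibitem{Genevay} A.~Genevay, L.~Chizat, F.~Bach, M.~Cuturi, and G.~Peyr\'e. Sample complexity of Sinkhorn divergences. In \emph{AISTATS}, 2019.

\bibitem{LOW} P.~K. Leung, R.~Okada, and S.~L.-H. Wong. Minimax estimation in entropic optimal transport. arXiv:2612.36049, 2026.

\bibitem{MNW} G.~Mena and J.~Niles-Weed. Statistical bounds for entropic optimal transport: sample complexity and the central limit theorem. In \emph{NeurIPS}, 2019.

\bibitem{NWB} J.~Niles-Weed and Q.~Berthet. Minimax estimation of smooth densities in Wasserstein distance. \emph{Ann. Statist.}, 50, 2022.

\bibitem{PII} D.~Ponnoprat, N.~Isobe, and M.~Imaizumi. Minimax optimal estimation of transport-growth pairs in unbalanced optimal transport. arXiv:2605.08705, 2026.

\bibitem{RS} P.~Rigollet and A.~J. Stromme. On the sample complexity of entropic optimal transport. \emph{Ann. Statist.}, 53, 2025.

\bibitem{SFVTP} T.~S\'ejourn\'e, J.~Feydy, F.-X. Vialard, A.~Trouv\'e, and G.~Peyr\'e. Sinkhorn divergences for unbalanced optimal transport. arXiv:1910.12958, 2019.

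\bibitem{SVP} T.~S\'ejourn\'e, F.-X. Vialard, and G.~Peyr\'e. Faster unbalanced optimal transport: translation invariant Sinkhorn and 1-D Frank--Wolfe. In \emph{AISTATS}, 2022.

\bibitem{Tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{VV} A.~Vacher and F.-X. Vialard. Stability and upper bounds for statistical estimation of unbalanced transport potentials. arXiv:2203.09143, 2022.

\bibitem{vdVW} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\end{thebibliography}

\appendix
\section{Concentration bounds}

Put $\bar\delta=|\zeta_0|+\sup|\zeta_1|+\sup|\zeta_2|$, so that $\delta_\infty\le\bar\delta$.

\begin{lemma}[Empirical marginals]\label{lem:emp}
For $(\hat\alpha,\hat\beta)=(\alpha^n,\beta^n)$ and every coupling $\xi$,
\[
\E\delta_1\lesssim n^{-1/2},\qquad \E\delta_\infty\lesssim\sqrt{\log(2n)/n},\qquad
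\E\sup_{|t|\le2M}|H_n(t)-H(t)|\lesssim n^{-1/2}.
\]
The constants do not depend on the spaces. If $\X=\Y=Q$, then also $\E\bar\delta\lesssim n^{-1/2}$.
\end{lemma}

\begin{proof}
We condition on $X_i$, as in the appendix of \cite{APP}. Then $\zeta_1(X_i)$ is a sum of $n-1$ independent centered terms and one diagonal term, all of size $O(1/n)$. The same holds for $\zeta_2(Y_i)$, and $\zeta_0$ is an average of bounded centered variables. A second-moment bound gives the first estimate. Hoeffding's inequality and a union bound give the second.

For the third, write each $\Psi_i$ as the integral of a locally bounded Borel derivative. The supremum is at most $|H_n(0)|+\int_{-2M}^{2M}|H_n'(t)-H'(t)|\,dt$. Both $H_n(0)$ and each $H_n'(t)-H'(t)$ are averages of $n$ independent bounded centered variables.

On $Q$ we have $\|p(x,\cdot)-p(x',\cdot)\|_\infty\lesssim|x-x'|$. By Hoeffding's inequality, $\sqrt n\,\zeta_1$ has sub-Gaussian increments for a multiple of the Euclidean metric. Dudley's entropy bound \cite[Corollary~2.2.8]{vdVW} gives $\E\sup|\zeta_1|\lesssim n^{-1/2}$, and likewise for $\zeta_2$.
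\end{proof}

\begin{lemma}[Projected marginals]\label{lem:proj}
Let $s>0$, $d\ge2$, $\alpha,\beta\in\Dens^s(B)$ and $h\asymp n^{-1/(2s+d)}$. Define $\hat\alpha,\hat\beta$ by \eqref{eq:projection}. For every Lipschitz function $\phi$,
\[
\Var\int\phi\,d\hat\alpha\lesssim\frac{\min\{\|\phi\|_2^2,\ h^{-d}\|\phi\|_1^2\}}n,\qquad
\Big|\E\int\phi\,d(\hat\alpha-\alpha)\Big|\lesssim\min\{h^s\|\phi\|_1,\ h^{s+1}\|\nabla\phi\|_1\}.
\]
With probability $1-O(1/n)$, we have $\hat\alpha\ge\alpha/2$ on $Q$. The same statements hold for $\hat\beta$, and $\E\bar\delta\lesssim h^{1+s}$.
\end{lemma}

\begin{proof}
The kernel $\Pi(x,x')$ is $O(h^{-d})$, and it vanishes unless $x$ and $x'$ lie in the same cube. So $\Pi$ is bounded on $L^\infty$ uniformly in $h$, and $\|\Pi\phi\|_2^2=\int\phi\,\Pi\phi\lesssim h^{-d}\|\phi\|_1^2$. Also $\|\Pi\phi\|_2\le\|\phi\|_2$. Since $\int\phi\,d\hat\alpha=\frac1n\sum_i\Pi\phi(X_i)$, the variance bound follows.

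We have $\E\hat\alpha=\Pi\alpha$, and Taylor's formula gives $\|\Pi\alpha-\alpha\|_\infty\lesssim h^s$. This proves the first bias bound. The function $\Pi\alpha-\alpha$ has mean zero on each cube, so the $L^1$ Poincar\'e inequality on each cube gives the second.

Choose an orthonormal polynomial basis $(e_j)$ on each cube, with $\|e_j\|_\infty\lesssim h^{-d/2}$. For fixed $\kappa>0$, Bernstein's inequality gives
\[
\PP\Big(\Big|\int e_j\,d(\alpha^n-\alpha)\Big|>\kappa h^{d/2}\Big)\le2e^{-\kappa'nh^d}
\]
for some $\kappa'>0$. There are $O(h^{-d})$ basis functions, and $nh^d$ grows like a positive power of $n$. For small $\kappa$ we therefore have $\|\hat\alpha-\Pi\alpha\|_\infty\le1/(4B)$ with probability $1-O(1/n)$. For large $n$ this implies $\hat\alpha\ge\alpha/2$.

Finally,
\[
\zeta_1(x)=\int\Pi[p(x,\cdot)]\,d(\beta^n-\beta)+\int p(x,y)\,(\Pi\beta-\beta)(y)\,dy .
\]
The second term is $O(h^{1+s})$ uniformly in $x$, because $p$ is Lipschitz. Since $\Pi$ is bounded on $L^\infty$, the chaining argument of Lemma~\ref{lem:emp} applies to the first term. Its expected supremum is $O(n^{-1/2})=O(h^{1+s})$. The quantities $\zeta_0$ and $\zeta_2$ are treated in the same way.
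\end{proof}

\end{document}
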